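# Self-Enforcing Exploration in Finite-Horizon Stochastic Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sample-efficient algorithms for learning a Nash equilibrium of a stochastic game usually assume that the players explore as instructed. We remove this assumption for games in which states, actions and rewards are publicly observed.

Consider an $N$-player turn-based game with $S$ states, $A$ actions and horizon $H$, played for $T$ episodes. We give a deterministic polynomial-time protocol from which no single player, even one who knows the game, can gain more than $\tilde O(\sqrt{H^3SAT})$ in expectation by deviating. With high probability this remains true at every point of play, however the players behaved earlier. The rate is minimax optimal up to logarithms. When the protocol is followed, each episode has the trajectory distribution of an approximate Nash equilibrium, and the errors sum to the same bound.

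For simultaneous moves with $A$ joint actions, we bound the deviation gain and the Nash regret by $\tilde O(\sqrt{H^3S^2AT}+NH^3S^3A^2)$. This second protocol uses a public random seed and is not computationally efficient.

**KEYWORDS** Multi-agent Learning; Reinforcement Learning; Learning Equilibrium

## 1 INTRODUCTION

Nash Equilibrium (NE) is the usual target of multi-agent reinforcement learning because a self-interested player has no reason to leave it. The process that finds the equilibrium need not have this property. While the game is being learned, a player may profit from refusing to try an action, or from influencing the data that decide which equilibrium is reached.

The framework *Upper Bounding the Values for Players* (UBVP) [2] makes the issue concrete for finite-horizon turn-based stochastic games (FTSG). It learns an NE by letting every player act optimistically given the choices of the others. Its authors observe that the guarantee needs all players to cooperate, and that the method does not control which NE it reaches. Together these two facts give a player room to manipulate the outcome. We ask whether exploration can be made to enforce itself, and at what cost.

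Permanent punishment deters a first deviation, but once a deviation has occurred the punishers may lose $\Omega(T)$ by carrying it out. We require that following the protocol stays nearly optimal for everyone after deviations as well. Restarting a learner in short blocks achieves this with error of order $T^{2/3}$. The difficulty is to keep the rate $\sqrt T$.

We propose a framework, *Upper Bounding from Rehearsals* (UBR). Real episodes only fill queues of samples, and the learner is trained on simulated episodes that read these queues in order. A reserve in each queue outlasts all the deviations that fit into $T$ episodes. With high probability, the players therefore cannot affect the sequence of policies that is learned, and short punishments suffice.

Under public observation of states, actions and rewards, we prove the following.

- **Turn-based games** (Theorem 6.1). The gain from a unilateral deviation is $\tilde O(\sqrt{H^3SAT})$, which matches the lower bound for a single player. This holds after all histories except a set that no behavior of the players reaches with probability above $\delta$. The same bound holds for Nash regret measured on trajectory distributions. With a larger bonus, the proposed Markov policies themselves have Nash regret $\tilde O(\sqrt{H^3S^2AT})$, and the deviation gain has that order too.
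- **Simultaneous moves** (Theorem 6.3). Here a deviation from a mixed action cannot be seen directly. Using a public seed and unrestricted computation, we bound the deviation gain and the Nash regret by $\tilde O(\sqrt{H^3S^2AT}+NH^3S^3A^2)$.

We also show that sublinear deviation gain and sublinear Nash regret are incompatible if rewards are private. They are also incompatible with protecting a compliant player against arbitrary opponents (Proposition 7.1).

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 explains the obstacles informally. Section 5 presents and analyzes UBR, and Section 6 derives the two protocols. Section 7 discusses their limits.

## 2 RELATED WORK

**Markov Decision Process.** With time-dependent dynamics, the minimax regret over $T$ episodes is $\tilde\Theta(\sqrt{H^3SAT})$ [7, 21]. We borrow from [21] a union bound over the orders in which sample sizes double. Exponential backups like ours appear in [8, 17].

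**Stochastic games.** UBVP [2] and Multi-Nash-VI [15] learn an $\epsilon$-NE of a general-sum game in $\tilde O(H^4S^2A/\epsilon^2)$ episodes. Like recent work on concurrent games [10], they control all players. Another line guarantees one learner a minimax-type value against arbitrary opponents [4, 14, 19], and our punishments use a learner of this kind. Neither line bounds what a player gains by leaving the prescribed learning process.

**Learning equilibrium.** Brafman and Tennenholtz [5] proposed that learning algorithms should themselves be in equilibrium. They proved existence for repeated matrix games with perfect monitoring, using minmax punishments, and showed that existence can fail under imperfect monitoring. Later work treats robustness to failures [3] and symmetric stochastic games [11].

Folk theorems with unknown payoffs [9, 20] give exactly credible punishments. They concern finitely many candidate repeated games and the limit of patient players. Our equilibria are approximate, but one protocol serves all games of a given size, with an explicit rate and no side payments or dimensionality conditions.

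**Queues and monitoring.** Feeding a learner from queues of stored samples is known from delayed feedback [12] and offline evaluation [16]. We add reserves and use the queues against strategic tampering. Our monitor for mixed actions is related to the blame functions of [1].

## 3 PROBLEM FORMULATION

### 3.1 Finite-horizon stochastic games

There are $N$ players, $S$ states and a horizon $H$. At each state every player has a finite action set, and there are at most $A\ge2$ joint actions. The game is an **FTSG** if at most one player has a choice at each state. Players who never have a choice cannot deviate. We remove them, so $N\le S\log_2A$.

A *triple* is $x=(s,a,h)$, with state $s$, joint action $a$ and depth $h$. There are at most $X:=HSA$ triples. Each visit to $x$ produces an independent *sample* $(R,s')$ from a fixed unknown law, where $R\in[0,1]^N$ is the reward vector and $s'$ is the next state. Every episode starts at $s_1$, and $T$ episodes are played.

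All states, actions and reward vectors are public. A strategy may depend on the whole history, and players randomize independently. A *profile* consists of one strategy per player.

### 3.2 Nash Equilibrium for stochastic games

Let $\pi$ be a profile for one episode. Write $V_i(\pi)$ for the expected reward of player $i$, and $B_i(\pi)$ for the value of its best response. Write $d^\pi(x)$ for the probability of visiting $x$. The *Nash gap* is
$$\mathrm{gap}(\pi)=\max_i\,[B_i(\pi)-V_i(\pi)].$$

The *outcome gap* $\mathrm{gap}^\circ(\pi)$ is the infimum of $\mathrm{gap}(\pi')$ over all one-episode profiles $\pi'$ with the same trajectory distribution as $\pi$. It measures how far $\pi$ is from playing like an NE, in the spirit of [13].

The *minmax values* are given by $m_i(\cdot,H+1)=0$ and
$$q_i(x)=\mathbb E[R_i+m_i(s',h+1)],\qquad m_i(s,h)=\min_{\pi_{-i}}\max_{a_i}\mathbb E_{a_{-i}\sim\pi_{-i}}\,q_i(s,a,h),$$
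where the minimum is over product distributions. Put $m_i=m_i(s_1,1)$. Backward induction gives $B_i(\pi')\ge m_i$ for every profile $\pi'$. Hence
$$m_i-V_i(\pi)\le \mathrm{gap}^\circ(\pi)\le\mathrm{gap}(\pi).\tag{1}$$

### 3.3 Performance measurements

A *protocol* is a profile for the $T$-episode game that does not depend on the unknown laws. If it uses a public seed, the seed is revealed at the start and belongs to every history.

**Definition 1.** A protocol is **$(G,\delta)$-self-enforcing** if every game has a set of *typical* histories with two properties.

1. Under every profile, with probability at least $1-\delta$, all histories that occur are typical.
2. After any typical history, if the others follow the protocol, no player can raise its expected total reward by more than $G$ by deviating.

A deviation may depend on the true game. Histories in the middle of an episode are included. Since the first condition covers every profile, so are histories that follow arbitrary joint deviations.

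The *Nash regret* is $\sum_{t\le T}\mathrm{gap}(\pi_t)$, where $\pi_t$ is the profile of episode $t$. The *outcome regret* is $\sum_{t\le T}\mathrm{gap}^\circ(\pi_t)$. For one player, both are the usual regret. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\ln(XT/\delta)$.

## 4 INCENTIVES IN EXPLORATION

This section gives motivation only and is not used in the proofs.

### 4.1 Stalling

Player 1 chooses Out, with rewards $(1/4,0)$, or In. After In, player 2 chooses Left, with rewards $(0,1/2)$, or Right, with rewards $(0,1)$. In equilibrium player 1 stays out.

Suppose player 2 always plays Left. Then Right remains untried, and an optimistic rule rates it highly for both players. The rule keeps proposing (In, Right), and player 2 gains an amount linear in $T$. So refusing to explore must have consequences.

### 4.2 Tampering

To keep the punishers' loss of order $\sqrt T$, we limit each punishment to about $\sqrt T$ episodes. A player whose payoff is near its minmax value can then afford about $\sqrt T$ deviations.

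This is enough to matter. If episodes with deviations are discarded, removing $\sqrt T$ selected episodes moves an empirical mean by about its standard error. That can reverse another player's choice between two nearly tied actions, which may be worth $\Omega(T)$ to the deviator. The effect resembles the bias that aborts cause in coin flipping [6].

### 4.3 Rehearsing

A player can delay the next sample at a triple, but cannot change its law. Suppose the learner reads the samples of each triple in order, on a schedule set by its own simulation. Then deviations affect it only by emptying a queue.

Short punishments bound the number of deviations, so a reserve of that size prevents any queue from emptying. Punishments of length $\ell$ cost $H\ell$, and reserves of size $T/\ell$ cost $HXT/\ell$. The two costs balance at $H\sqrt{XT}=\sqrt{H^3SAT}$.

## 5 UPPER BOUNDING FROM REHEARSALS

### 5.1 UBR procedure

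The framework has a bonus parameter $D$ and an error measure $\Delta$. We use two settings:

- $D=1$ and $\Delta=\mathrm{gap}^\circ$, for FTSGs;
- $D=S$ and $\Delta=\mathrm{gap}$, for all games.

We assume $T\ge4DX$. Otherwise $HT\le2H\sqrt{DXT}$, and any fixed pure profile meets our bounds. For a large absolute constant $C$, set
$$L=\Big\lceil C\ln\frac{XT}{\delta}\Big\rceil,\qquad \alpha=\frac1H\sqrt{\frac{DX}T},\qquad \ell=\big\lceil\sqrt{DXT}\big\rceil,\qquad K=\Big\lceil \frac T\ell\Big\rceil .$$
Then $\alpha H\le1/2$ and $K\le2\sqrt{T/(DX)}$. An event is *negligible* if its probability is at most $(XT)^{O(1)}e^{-L}$. We choose $C$ so that the negligible events below have total probability at most $\delta/(2T)$.

There is a *main learner* and, for each player $i$, a *punisher of $i$*. These learners keep separate samples. There is also a *monitor*, which may charge one player in each regular episode, and a reserve size $n_0$. Both are specified in Section 6.

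> **Algorithm 1: UBR**
>
> Start with empty queues and counters $k(x)=0$. In round $j=1,2,\dots$:
>
> 1. The main learner computes its *proposal* $\pi^j$ by Algorithm 2.
> 2. Repeat four times:
>    - Play a *regular* episode in which $\pi^j$ is prescribed throughout. Append each sample to the queue of its triple.
>    - If the monitor charges player $i$, play $\ell$ *punishment* episodes. The punisher of $i$ computes the profile for each one by Algorithm 2 and receives its samples.
> 3. *Rehearse.* Set $s=s_1$, and for $h=1,\dots,H$:
>    - Draw $a$ from $\pi^j(s,h)$, set $x=(s,a,h)$, and increase $k(x)$ by one.
>    - If $k(x)\le n_0$ or the queue of $x$ is empty, end the rehearsal.
>    - Otherwise move the oldest sample in that queue to the main learner, and let $s$ be its next state.
>
> Stop after $T$ real episodes.

Rehearsals are computations and use no episodes. When proposals are mixed, the rehearsal actions are drawn from the public seed. Each player can therefore run the algorithm from the public history. Every charge except possibly the last is followed by $\ell$ episodes, so there are at most $K$ charges.

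> **Algorithm 2: ComputeQ**
>
> Let $\nu(x)$ be the learner's number of samples at $x$, rounded down to a power of two, or $0$ if it has none. Set $\bar V_i(\cdot,H+1)=0$. For $h=H,\dots,1$, set $\bar Q_i(x)=H$ if $\nu(x)=0$. Otherwise use the first $\nu=\nu(x)$ samples $(R^u,s^u)$:
> $$\bar Q_i(x)=\min\Big\{H,\ \frac1\alpha\ln\Big(\frac1\nu\sum_{u\le\nu}e^{\alpha(R_i^u+\bar V_i(s^u,h+1))}\Big)+\frac{19DL}{\alpha\nu}\Big\}.$$
>
> *Main learner.* Let $\pi(s,h)$ be an NE of the one-shot game $(\bar Q_i(s,\cdot,h))_i$. Set $\bar V_i(s,h)=\mathbb E_{\pi(s,h)}\bar Q_i$.
>
> *Punisher of $i$.* Keep a single pair $\bar Q,\bar V$, for the reward $1-R_i$. Set $\bar V(s,h)=\max_{\pi_{-i}}\min_{a_i}\mathbb E_{\pi_{-i}}\bar Q(s,a,h)$, with the maximum over product distributions. Prescribe a maximizer to the others and a minimizer to $i$.

All choices follow fixed measurable rules, and in an FTSG they are pure. The main learner then lets the mover maximize its own upper bound, as UBVP does.

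Put $\theta=1-1/e>1/2$. We require the following of the monitor and $n_0$.

**Property 1.**

(a) *Supply.* Under every profile, outside a negligible event, the following holds after every regular episode. For each $x$, the number $c(x)$ of samples appended so far satisfies
$$c(x)\ge\theta\sum d^\pi(x)-(n_0-L).$$
The sum is over the regular episodes so far, and $\pi$ is the profile prescribed in each.

(b) *No framing.* Start from any history, with any continuation. Outside a conditionally negligible event, no new charge except possibly the first falls on a player who complies from that history on. From the start of play, this holds for the first charge too.

(c) *Immediate gain.* If the others follow $\pi$ in a regular episode, the expected reward of player $i$ is at most $V_i(\pi)+\Delta(\pi)+H\Pr(i\text{ is charged})$.

### 5.2 Analysis for UBR

Give each triple an infinite i.i.d. *tape* of samples, whose entries are revealed in order by the regular episodes. Give each punisher its own independent tapes. This generates the correct law under every profile. Given any history, the unrevealed entries are still independent with their original laws.

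The **ideal run** consists of $T$ rounds of steps 1 and 3 alone, with rehearsals reading the regular tapes directly. It depends only on those tapes and the seed. Define
$$\Gamma=L^3H\sqrt{DXT}+HXn_0 ,$$
and note that $H\ell+HK+\alpha H^2T=O(\Gamma)$.

We use one standard fact. Let $Y_u\in[0,1]$ be adapted, with conditional means $\mu_u$. Then $\mathbb Ee^{Y_u}\le e^{2\mu_u}$ and $\mathbb Ee^{-Y_u}\le e^{-\theta\mu_u}$ conditionally on the past. By Ville's inequality, with probability at least $1-2e^{-L}$, all partial sums satisfy
$$\theta\sum\mu_u-L\ \le\ \sum Y_u\ \le\ 2\sum\mu_u+L.\tag{2}$$

**Lemma 5.1 (Optimism).** Outside a negligible event of the tapes, the following hold for all sample sizes up to $T$.

(a) In an FTSG, the main learner has $\bar Q_i(x)\ge q_i(x)$ for all $i$ and $x$.

(b) If $D=S$, the main learner has $\bar V_i(s_1,1)\ge B_i(\pi)$ for all $i$, where $\pi$ is its proposal.

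(c) The punisher of $i$ has $\bar V(s_1,1)\ge H-m_i$.

The proof is in Appendix A.

Write $M_\lambda(Y)=\lambda^{-1}\ln\mathbb Ee^{\lambda Y}$. Given a learner's current values, put $e(x)=H$ if $\nu(x)=0$. Otherwise put
$$e(x)=\max_i\big[\bar Q_i(x)-M_{2\alpha}\big(R_i+\bar V_i(s',h+1)\big)\big]_+ ,$$
where $(R,s')$ has the true law at $x$. For a punisher, use its single reward and value. Along a trajectory $x_1,\dots,x_H$, define
$$\mathrm{err}_h=\min\Big\{H,\sum_{h'\ge h}e(x_{h'})\Big\},\qquad \mathrm{err}=\mathrm{err}_1 .$$

**Lemma 5.2 (Overestimation).** Fix a learner and one of its rewards, with values $\bar Q,\bar V$. Start at $(s,h)$. Suppose that at every step the conditional expectation of $\bar Q$ over the action is at least $\bar V$. Then
$$\bar V(s,h)\le\mathbb E[\text{reward from depth }h\text{ on}]+2\,\mathbb E\,\mathrm{err}_h+3\alpha H^2 .$$

*Proof.* Let $\tau$ be the first depth at which $\sum_{h'=h}^{\tau}e(x_{h'})\ge H$, or $H+1$ if there is none. Let $Z$ be the sum of the rewards and the terms $e(x_{h'})$ over $h\le h'<\tau$, plus $\bar Q(x_\tau)$ if $\tau\le H$.

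Before $\tau$ we have $\nu(x)\ge1$, so $e^{2\alpha\bar Q(x)}\le\mathbb E\,e^{2\alpha(e(x)+R+\bar V(s'))}$. Jensen's inequality gives $e^{2\alpha\bar V}\le\mathbb E\,e^{2\alpha\bar Q}$ over the action. Iterating these two inequalities gives $\bar V(s,h)\le M_{2\alpha}(Z)$.

Since $Z\in[0,3H]$, Hoeffding's lemma gives $M_{2\alpha}(Z)\le\mathbb EZ+3\alpha H^2$. Finally, whether or not $\tau\le H$, the variable $Z$ is at most the total reward from depth $h$ plus $2\,\mathrm{err}_h$. □

A rehearsal of the ideal run stops early only at a triple with $\nu(x)=0$. In that case $\mathrm{err}=H$ for every continuation. So $\mathrm{err}$ is well defined for a rehearsal, and it has the same conditional law as in a full episode.

**Lemma 5.3 (Total error).** Outside a negligible event of the tapes, the sum of $\mathrm{err}$ over the ideal run is $O(\Gamma)$. The same holds for the episodes of each punisher, whichever actions are played in them.

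This is also proved in Appendix A.

**Lemma 5.4 (The ideal run learns).** Outside a negligible event, the ideal proposals satisfy $\sum_{j\le T}\Delta(\pi^j)=O(\Gamma)$.

*Proof.* We claim that, on the event of Lemma 5.1, every proposal $\pi$ satisfies
$$\Delta(\pi)\le2\,\mathbb E_\pi\,\mathrm{err}+3\alpha H^2.\tag{3}$$
For $D=S$ this follows from Lemmas 5.1(b) and 5.2.

For $D=1$ we use the classical threat construction (see [18]). Let $\pi'$ follow $\pi$ until some player $i$ first departs from it. After that, the others play the minimizers that define $m_i$. Then $\pi'$ has the same trajectory distribution as $\pi$.

If $i$ first departs at $(s,h)$ with action $a$, its expected remaining reward is at most
$$q_i(s,a,h)\le\bar Q_i(s,a,h)\le\bar V_i(s,h).$$
By Lemma 5.2, this exceeds its remaining reward under $\pi$ by at most $2\,\mathbb E_\pi[\mathrm{err}_h\mid s_h=s]+3\alpha H^2$. Averaging over the departure time and using $\mathrm{err}_h\le\mathrm{err}$ gives (3).

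Now sum (3) over $j$, apply (2) to $\mathrm{err}/H$, and use Lemma 5.3. □

**Lemma 5.5 (No tampering).** Suppose Property 1(a) holds. Under every profile, outside a negligible event, each proposal of UBR equals the corresponding proposal of the ideal run.

*Proof.* In the ideal run, let $k_j(x)$ be the counter after round $j$, and let $\mu_j(x)=\sum_{j'\le j}d^{\pi^{j'}}(x)$. Rehearsal $j$ reaches $x$ with conditional probability at most $d^{\pi^j}(x)$. By (2), outside a negligible event, $k_j(x)\le2\mu_j(x)+L$ for all $j$ and $x$.

Suppose the first $j-1$ actual rehearsals agree with the ideal ones. Then the first $j$ proposals agree too. After the four regular episodes of round $j$, Property 1(a) gives
$$c(x)\ge4\theta\mu_j(x)+L-n_0\ge k_j(x)-n_0 .$$
The queue of $x$ has received the first $c(x)$ entries of its tape. The first $j$ ideal rehearsals read only the first $(k_j(x)-n_0)_+$ entries. So rehearsal $j$ finds every sample it needs and agrees with the ideal one. Induction on $j$ completes the proof. □

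**Theorem 5.6.** Under Property 1, UBR is $(G,\delta)$-self-enforcing with $G=O(\Gamma)$. If all players follow it, then $\sum_{t\le T}\Delta(\pi_t)=O(\Gamma)$ with probability at least $1-\delta$.

*Proof.* **Typical histories.** Let $F$ be the union of the exceptional events in Lemmas 5.1 and 5.3–5.5. Under every profile, $\Pr(F)\le\delta/(2T)$.

For a history $\omega$, let $\beta(\omega)$ be the largest conditional probability of $F$ over all continuation profiles. This is the value of a finite-horizon dynamic program with finitely many actions, so it is measurable and attained. Call $\omega$ typical if $\beta(\omega)\le1/T$.

Suppose a profile reaches an atypical history with probability $p$. Switch to the maximizing continuation at the first such history. The resulting profile has $\Pr(F)\ge p/T$. Hence $p\le\delta/2$, which is the first condition of Definition 1.

**A common benchmark.** Fix a player $i$ and a typical history $\omega$ in episode $t$. The rest of that episode is worth at most $H$, so we consider only the $T-t$ later episodes. Put $v(\pi)=V_i(\pi)+\Delta(\pi)$. By (1), $m_i\le v(\pi)\le2H$.

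Let $\rho_1,\dots,\rho_{T-t}$ be the ideal proposals for the next $T-t$ regular episodes, whether or not these episodes are played. Their round numbers are determined by $\omega$. Define
$$\Phi=\sum_{u=1}^{T-t}v(\rho_u).$$
Given $\omega$, this is a function of the tapes and the seed. Therefore $\mathbb E[\Phi\mid\omega]$ is the same under every continuation.

Let $F'$ be the union of $F$ and the exceptional event of Property 1(b). Then $\Pr(F'\mid\omega)\le2/T$. Outside $F'$, at most $2\ell$ later episodes punish players who comply from $\omega$ on. These come from a punishment already due and from the first new charge.

**Deviating.** Let $i$ play arbitrarily while the others comply. Apply Property 1(c) to the regular episodes and Lemma 5.2 to the punishments of $i$. The expected reward of $i$ is at most $\mathbb E[W\mid\omega]$, where
$$\begin{aligned}W={}&\sum_{\text{regular}}v(\pi)+HK+\sum_{\text{punishing }i}\big(H-\bar V(s_1,1)+2\,\mathrm{err}+3\alpha H^2\big)\\&+H\cdot\#\{\text{episodes punishing others}\}.\end{aligned}$$

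Outside $F'$, the regular episodes use an initial segment of $\rho_1,\rho_2,\dots$, and $H-\bar V(s_1,1)\le m_i$. Match each episode punishing $i$ with a different unused term of $\Phi$. Each such term is at least $m_i$. With Lemma 5.3 this gives $W\le\Phi+O(\Gamma)$.

We always have $W=O(HT)$, so $F'$ contributes only $O(H)$. A deviator thus earns at most $\mathbb E[\Phi\mid\omega]+O(\Gamma)$.

**Complying.** If everyone complies, then outside $F'$ all but $2\ell$ later episodes are regular. The values $V_i(\pi)$ of these episodes sum to at least
$$\Phi-4H\ell-4\sum_j\Delta(\pi^j)\ \ge\ \Phi-O(\Gamma).$$
Again $F'$ contributes $O(H)$. So compliance earns at least $\mathbb E[\Phi\mid\omega]-O(\Gamma)$. Subtracting the two bounds gives the second condition of Definition 1.

**Regret.** If all players comply from the start, then outside a negligible event nobody is charged. Lemmas 5.4 and 5.5 now give the regret bound. □

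## 6 TWO PROTOCOLS BASED ON UBR

### 6.1 A minimax-optimal protocol for turn-based games

In an FTSG the proposals are pure. The monitor charges the first player in an episode whose action differs from the proposal. We take $n_0=K+2L$.

**Theorem 6.1.** For FTSGs with public states, actions and rewards, this protocol is deterministic. It uses polynomially many arithmetic operations, including $\exp$ and $\ln$. For all $T$ and $\delta\in(0,1)$:

(a) With $D=1$, it is $(G,\delta)$-self-enforcing with $G=\tilde O(\sqrt{H^3SAT})$. When it is followed, its outcome regret is at most $G$ with probability at least $1-\delta$.

(b) With $D=S$, the same holds with $G=\tilde O(\sqrt{H^3S^2AT})$, and with Nash regret in place of outcome regret.

*Proof.* A compliant player is never charged, which gives Property 1(b).

Couple a regular episode with one in which everybody follows $\pi$. The two agree unless somebody is charged. This gives Property 1(c).

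The coupling also shows that the event "$x$ is visited or somebody is charged" has conditional probability at least $d^\pi(x)$. By (2), $c(x)+K\ge\theta\sum d^\pi(x)-L$. This is Property 1(a).

Finally, $HXn_0=O(LH\sqrt{XT})$ because $X\le T$. Apply Theorem 5.6. □

**Proposition 6.2 (Optimality).** Let $A\ge2$ and $S=3+(A^d-1)/(A-1)\ge6$ for an integer $d$. Let $H\ge3d$ and $T\ge HSA$. Every $(G,\delta)$-self-enforcing protocol for FTSGs of this size has
$$G\ge c\sqrt{H^3SAT}-\delta HT$$
for an absolute constant $c>0$. The last term can be dropped for protocols without a seed.

*Proof.* Under these conditions, every algorithm has expected regret at least $c\sqrt{H^3SAT}$ on some MDP with time-dependent transitions [7]. Give all states to player 1. By switching to an optimal policy at the start, this player gains exactly the expected regret.

The initial history is typical with probability at least $1-\delta$, and surely if there is no seed. The gain never exceeds $HT$, and the claim follows. □

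In this instance the outcome regret is the ordinary regret. So both bounds in Theorem 6.1(a) are optimal up to logarithms.

### 6.2 A protocol for simultaneous moves

When proposals are mixed, a player can starve a queue using only actions in the support of its proposal. A useful test must measure how each move changes the chance of reaching each triple. That chance depends on the unknown transitions, so we average the test over a net of models.

Let $\mathcal P$ be the set of transition kernels whose entries are multiples of $1/(3SHT)$. View an episode as a sequence of *moves*: at each depth, the actions of players $1,\dots,N$ in that order, followed by the transition.

For $P'\in\mathcal P$, a triple $x$ and a partial regular episode, define
$$f^{P',x}=1-\theta\Pr\big(x\text{ has been or will be visited in this episode}\big),$$
where the remaining moves follow the proposal and $P'$. Then $f^{P',x}\in[1/e,1]$. The *ratio* of a move is the value of $f^{P',x}$ after the move divided by its value before.

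Let $\Lambda_i^{P',x}$ be the product of the ratios of all scored moves of player $i$ so far. Let $Z_i$ be the average of $\Lambda_i^{P',x}$ over all pairs $(P',x)$. The monitor keeps reference values $z_i$, initially $1$, and scores the moves of regular episodes one at a time. As soon as $Z_i\ge e^Lz_i$ for some $i$, it does three things:

- it charges $i$;
- it resets every reference value $z_{i'}$ to the current $Z_{i'}$;
- it stops scoring until the next regular episode.

We take $D=S$ and $n_0=10NL(K+SX)$.

**Theorem 6.3.** Consider games with simultaneous moves, at most $A$ joint actions, and public states, actions and rewards. With a public seed, this protocol is $(G,\delta)$-self-enforcing with
$$G=\tilde O\big(\sqrt{H^3S^2AT}+NH^3S^3A^2\big).$$
When it is followed, its Nash regret is at most $G$ with probability at least $1-\delta$.

The proof is in Appendix B. The seed is used only in rehearsals, and the players may know all of it in advance. We claim neither computational efficiency nor optimal dependence on $S$ for this protocol.

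### 6.3 Other extensions

For FTSGs, the number of episodes need not be known. Run fresh copies of the protocol on blocks of length $2^b$ with confidence parameters $\delta2^{-b-1}$, for $b=0,1,\dots$.

The proof of Theorem 5.6 is unchanged if rewards are counted only up to a given episode of a block. Each later block starts from its empty history, which is typical. Summing over blocks gives the bounds of Theorem 6.1 for all $T$ at once.

## 7 DISCUSSION

**Multiple NEs.** UBR does not choose among equilibria by any welfare criterion. Lemma 5.5 shows, however, that with high probability even all players acting together cannot alter its proposals. They can only delay them. The payoff guarantee is narrower and covers unilateral deviations.

**Decentralized cases.** The authors of [2] suggest that a centralized method might also keep low regret when others do not follow it. One might also want each player to observe only its own rewards. Neither feature can be added to our two guarantees.

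Consider three games. Player 1 chooses Out or In, and after In, player 2 chooses Share or Take.

| | Out | In, Share | In, Take |
|---|---|---|---|
| $\mathcal G_1$ | $(1/4,0)$ | $(1/2,1/2)$ | $(0,1)$ |
| $\mathcal G_2$ | $(1/4,0)$ | $(1/2,1/2)$ | $(1/2,0)$ |
| $\mathcal G_3$ | $(1/4,0)$ | $(1/2,1/2)$ | $(0,0)$ |

**Proposition 7.1.** Suppose that in each of these games a protocol has expected outcome regret at most $\mathrm{Reg}$, and deviation gain at most $G$ from the start.

(a) In $\mathcal G_2$, against some strategy of player 2, a compliant player 1 earns at most $Tm_1-(T-14\,\mathrm{Reg}-2G)/4$ in expectation.

(b) If each player observes the actions but only its own rewards, then $13\,\mathrm{Reg}+3G\ge T/2$.

The proof is in Appendix C.

**Unlucky histories.** Our punishments are credible up to the error $G$, and Definition 1 exempts histories that chance makes unlikely. For FTSGs the exemption can be removed at a worse rate. Restart the protocol every $T_0$ episodes. After any history the gain is then at most $HT_0+\tilde O(HT\sqrt{X/T_0})$, which is $\tilde O(HX^{1/3}T^{2/3})$ for the best $T_0$. We do not know whether $\sqrt T$ is attainable with no exempt histories.

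## 8 CONCLUSIONS

With public observations, exploration in a finite-horizon stochastic game can be made self-enforcing. For turn-based games, the gain from a unilateral deviation can be held to the minimax regret of a single agent, up to logarithms. With high probability this survives arbitrary earlier deviations. The main tool is a learner whose proposals the players can delay but cannot change. The optimal rate for simultaneous moves remains open, as does the optimal rate when no history is exempt.

## A SUPPLEMENTARY RESULTS FOR SECTION 5.2

### A.1 Concentration

**Lemma A.1.** Let $Y\in[0,2H]$ and $\alpha H\le1/2$. For i.i.d. copies $Y_1,\dots,Y_n$, put $\hat M=\alpha^{-1}\ln(n^{-1}\sum_u e^{\alpha Y_u})$. Then for every $t>0$,
$$\Pr\Big(\hat M<\mathbb EY-\frac{18t}{\alpha n}\Big)\le e^{-t},\tag{4}$$
and
$$\mathbb E\exp\Big(\frac{\alpha n}2\big(\hat M-M_{2\alpha}(Y)\big)\Big)\le1.\tag{5}$$

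*Proof.* We use $e^z\le1+z+z^2$ for $|z|\le1$.

For (4), let $y=\alpha(Y-\mathbb EY)\in[-1,1]$ and $U=e^y-1$. Then $\mathbb EU\ge\mathbb Ey^2/3$ and $U^2\le3y^2$. Hence
$$\mathbb Ee^{-U/9}\le1-\mathbb EU/9+\mathbb EU^2/81\le1.$$
With probability at least $1-e^{-t}$, the sample mean $\bar U$ is therefore at least $-9t/n$. If $9t/n\le1/2$, then $\ln(1+\bar U)\ge-18t/n$. Otherwise $\ln(1+\bar U)\ge-1\ge-18t/n$. Since $\ln(1+\bar U)=\alpha(\hat M-\mathbb EY)$, this proves (4).

For (5), let $U=e^{\alpha(Y-M_{2\alpha}(Y))}-1\in[-1,2]$. Then $\mathbb E(1+U)^2=1$, so
$$\mathbb Ee^{U/2}\le1+\mathbb E(2U+U^2)/4=1.$$
The exponent in (5) equals $\frac n2\ln(1+\bar U)$, which is at most $\frac12\sum_uU_u$. Independence gives (5). □

### A.2 Proof of Lemma 5.1

The backup in Algorithm 2 is monotone in the next-depth values. Truncation at $H$ does no harm, because all true values are at most $H$.

(a) Apply (4) with $t=L$ to the fixed variables $R_i+m_i(s',h+1)$, for all $i$, $x$ and sample sizes. If $\bar V_i\ge m_i$ at depth $h+1$, then $\bar Q_i\ge q_i$ at depth $h$. Where $i$ moves, $\bar V_i=\max_a\bar Q_i\ge m_i$. Elsewhere, $\bar V_i\ge\min_a\bar Q_i\ge m_i$. Backward induction proves the claim.

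(c) Apply (4) with $t=L$ to the fixed variables $1-R_i+H-h-m_i(s',h+1)$. The max–min operation is monotone, so backward induction gives $\bar V(s,h)\ge H+1-h-m_i(s,h)$.

(b) Apply (4) with $t=SL$ to $R_i+w(s')$, for every $w\in[0,H]^S$ whose entries are multiples of $1/T$. There are $(HT+1)^S$ such vectors, so the union of the failure events is negligible.

Rounding an arbitrary $w$ down to this grid loses at most $1/T\le1/(\alpha\nu)$. Hence
$$\bar Q_i(x)\ge\min\big\{H,\ \mathbb E[R_i+\bar V_i(s',h+1)]\big\}.$$
Since $\pi(s,h)$ is an NE of the one-shot game, $\bar V_i(s,h)\ge\max_{a_i}\mathbb E_{\pi_{-i}}\bar Q_i$. By backward induction, $\bar V_i$ dominates the best-response value against $\pi_{-i}$. □

### A.3 Proof of Lemma 5.3

Fix a learner. Its vectors $\nu=(\nu(x))_x$ increase coordinatewise over time, so they all lie in one maximal chain of such vectors. Each coordinate increases at most $J=1+\lfloor\log_2T\rfloor\le L$ times. There are at most $X^{XJ}\le e^{XL^2}$ maximal chains, and each has at most $XJ+1$ elements.

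Fix a chain. For a given $\nu$, the values $\bar V_i^\nu(\cdot,h+1)$ depend only on the tapes at depths greater than $h$. For $x$ at depth $h$, define
$$\xi_x=\max_{\nu,\,i}\ \Big[\frac{\alpha\nu(x)}2\Big(\hat M-M_{2\alpha}\big(R_i+\bar V_i^\nu(s',h+1)\big)\Big)\Big]_+ .$$
The maximum is over the learner's rewards and the members of the chain with $\nu(x)\ge1$. Here $\hat M$ is the empirical term in Algorithm 2.

Given the deeper tapes, the variables $\xi_x$ at one depth are independent. By (5), each satisfies $\mathbb Ee^{\xi_x}\le1+N(XJ+1)\le e^L$. Integrating out depths $1,2,\dots,H$ in that order gives $\mathbb E\exp(\sum_x\xi_x)\le e^{XL}$.

By Markov's inequality and a union bound, with probability at least $1-e^{-L}$, every chain satisfies
$$\sum_x\xi_x\le XL+XL^2+L\le3XL^2 .$$

Now take a chain that contains the actual run. Whenever $\nu(x)\ge1$,
$$e(x)\le\frac{2\xi_x+19DL}{\alpha\nu(x)}.$$
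Each such visit gives the learner one more sample at $x$. So the sum of $1/\nu(x)$ over these visits is at most $J$.

Each triple is visited at most $n_0+1$ times while $\nu(x)=0$, and each of those episodes has $\mathrm{err}=H$. Therefore
$$\sum\mathrm{err}\le HX(n_0+1)+\frac{25DXL^3}{\alpha}=O(\Gamma).\qquad\square$$

## B PROOF OF THEOREM 6.3

We verify Property 1. Part (c) holds because $B_i(\pi)\le V_i(\pi)+\mathrm{gap}(\pi)$.

**No framing.** Suppose player $i$ complies. Condition on the past and on the simultaneous actions of players $1,\dots,i-1$. The action of $i$ still has the prescribed law. So each of its ratios has conditional mean one, for every pair $(P',x)$.

Consider a period between two resets during which $i$ complies throughout. In that period $Z_i/z_i$ is a nonnegative martingale that starts at one. It reaches $e^L$ with probability at most $e^{-L}$.

A union bound over players and at most $K+1$ periods covers every period except the one in progress at the given history. At the start of play that period is covered too. This proves part (b).

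**Supply.** Each move changes $Z_i$ by a factor of at most $e$. There are at most $K+1$ periods, so $\ln Z_i\le(K+1)(L+1)$ at all times. There are at most $e^{SXL}$ pairs $(P',x)$. For each pair,
$$\ln\Lambda_i^{P',x}\le(K+1)(L+1)+SXL.\tag{6}$$

Fix $P'\in\mathcal P$ whose rows are within $1/(3HT)$ of the true rows in $\ell_1$, and fix $x$. Let $\Lambda_0$ be the product of the ratios of the scored transitions. Each of these ratios has conditional mean at most $1+1/(HT)$, and there are at most $HT$ of them. By Ville's inequality, with probability at least $1-e^{-L}$, we have $\ln\Lambda_0\le L+1$ at all times.

For one regular episode, let $Y$ indicate a visit to $x$. Let $d'$ be the probability of a visit under the proposal $\pi$ and $P'$. Then $|d'-d^\pi(x)|\le1/T$. The scored ratios of the episode telescope:

- without a charge, their product is $e^{-Y}/(1-\theta d')\ge e^{\theta d'-Y}$;
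- with a charge, their product is at least $1/e\ge e^{\theta d'-Y-2}$.

Multiplying over episodes and using (6) gives
$$\theta\sum d^\pi(x)-c(x)\le N\big[(K+1)(L+1)+SXL\big]+L+2K+2\le n_0-L .$$
A union bound over $x$ proves part (a).

**The rate.** We have $N\le SL$ and $K\le2\sqrt{T/(SX)}$. Hence
$$HXn_0=O\big(L^2H\sqrt{SXT}+LNHSX^2\big).$$
Theorem 5.6 with $X=HSA$ gives the stated bounds. □

## C PROOF OF PROPOSITION 7.1

For one episode, let $y$ and $z$ be the probabilities of (In, Share) and (In, Take). Let $g$ be the outcome gap.

In $\mathcal G_1$, player 2 gains $y/2$ by always taking, and player 1 gains $(z-y)/4$ by staying out. So $y\le2g$ and $z\le6g$. Under the protocol, player 2 therefore earns at most $7\,\mathrm{Reg}$ in total.

In $\mathcal G_2$, player 1 gains $(1-y-z)/4$ by entering, and player 2 gains $z/2$ by sharing. So $1-y\le6g$.

(a) Let player 2 always share. Play then has the same law in $\mathcal G_1$ and $\mathcal G_2$. Let $n$ be the expected number of Out episodes. The deviation bound in $\mathcal G_1$ gives $(T-n)/2\le7\,\mathrm{Reg}+G$. In $\mathcal G_2$ we have $m_1=1/2$, and player 1 earns $T/2-n/4$. Combining the two proves (a).

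(b) Player 2 has the same rewards in $\mathcal G_2$ and $\mathcal G_3$. In $\mathcal G_3$, player 1 can therefore reproduce the play of $\mathcal G_2$ by simulating its own rewards. This earns it at least $(T-6\,\mathrm{Reg})/2$, so compliance must earn it at least $T/2-3\,\mathrm{Reg}-G$.

In $\mathcal G_3$, every outcome other than (In, Share) costs player 1 at least $1/4$. So under the protocol the expected number of such outcomes is at most $12\,\mathrm{Reg}+4G$.

Player 1 has the same rewards in $\mathcal G_1$ and $\mathcal G_3$. In $\mathcal G_1$, player 2 can thus reproduce the play of $\mathcal G_3$ and earn at least $T/2-6\,\mathrm{Reg}-2G$. This must be at most $7\,\mathrm{Reg}+G$, which proves (b). □
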